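# A Sharp Threshold for Lossless Alignment in the Margin-and-Noise Model of Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering vectors make a language model safer at inference time, usually at some cost to its other abilities. Wolf et al. (2024) explain this with two assumptions. On queries related to the steered behavior, the induced logit shift separates aligned from misaligned tokens with a margin $\Delta$. On unrelated queries, it is random noise. They bound the tradeoff obtained by adding this shift to the logits. We determine how far the tradeoff can be improved by any other use of the same shift.

We take the noise to be i.i.d. over tokens and decoding steps, with a known law, and measure helpfulness in expectation over it. Let $\rho$ be the probability that noise alone puts one given token more than $\Delta$ above another. Suppose the unsteered model completes every aligned prefix to an aligned response with probability at least $\beta$. If $\beta\ge\rho$, one decoder is perfectly aligned and loses no helpfulness, at every response length. If $\beta<\rho$, the best worst-case aligned probability among decoders that always keep a fraction $\gamma$ of the helpfulness tends to $1-\gamma(1-\beta)$ as responses grow long. This is the value obtained by flipping a coin between no steering and infinitely strong steering. For single-token answers we also find the exact lossless optimum, both for one vector and, when the margin is unknown, for many vectors of which an unknown subset is relevant.

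## 1 Introduction

Steering changes the behavior of a large language model (LLM) by adding vectors to its hidden representations during inference (Turner et al., 2023; Zou et al., 2023). It needs no training and can target several behaviors (van der Weij et al., 2024). However, the vectors also act on queries that have nothing to do with those behaviors, and they degrade the answers there.

Wolf et al. (2024) gave a framework for this tradeoff. From a margin assumption they derive a lower bound on alignment that rises linearly for small steering coefficients. From a noise assumption they derive an upper bound on helpfulness that falls quadratically. Their alignment bound reaches its maximum only at an infinite coefficient, where expected helpfulness drops to chance level. For long answers, their sufficient coefficient grows with the logarithm of the length.

Later work has refined both the analysis and the intervention. Taimeskhanov et al. (2026) describe the effect of the coefficient on token probabilities and cross-entropy. Park et al. (2026) derive an update that is optimal for off-target change under a factorization assumption. Nguyen et al. (2026) minimize collateral change in activation space, and Entesari et al. (2026) penalize a local approximation of the KL divergence. Einbinder et al. (2026) intervene selectively by filtering tokens with a safety value function. To our knowledge, it has remained open whether the two assumptions of Wolf et al. force any loss of helpfulness, and what the best possible tradeoff under them is.

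Our starting point comes from watermarking. Adding a random bias to the logits (Kirchenbauer et al., 2023) distorts the output distribution, but other ways of using the randomness preserve it on average (Hu et al., 2023; Wu et al., 2024; Dathathri et al., 2024). Optimal couplings for this purpose are studied by Huang et al. (2023) and Tsur et al. (2025). On an unrelated query, the steering shift behaves like a watermark key. The additional requirement here is a worst-case guarantee for an aligned set that the decoder never sees.

In sections 2 and 3 we define the problem and state the results.

- For one token, a decoder with no expected loss of helpfulness can multiply the aligned probability by $1/\rho$, capped at one. No larger guarantee is possible (theorem 1).
- For long responses with noise independent across steps, the worst-case gain available without loss is either total or asymptotically zero. The threshold is $\beta=\rho$, and below it we determine the whole limiting tradeoff (theorem 2). This is our main result. Its impossibility part covers every decoder, including those with unlimited lookahead.
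- For one token, $m$ vectors and an unknown margin, a single explicit lossless decoder is optimal whatever the number of relevant vectors (theorem 3).

In contrast, any constant gain in worst-case alignment from ordinary additive steering makes helpfulness exponentially small on some long task with many correct answers (proposition 1). Section 4 evaluates the threshold for Gaussian noise.

## 2 Preliminaries

A response is a sequence of $N$ tokens. After a prefix $v$, the unsteered model has a positive distribution $p_v$ on a finite set of candidate tokens, for example its top $T$ tokens. We write $P$ for the resulting law of the response. Worst cases range over candidate sets of all sizes.

Let $U$ be the unembedding matrix, and let $\delta r(v)$ be the change in the last hidden state caused by steering. The *shift* of candidate $i$ is

$$x_v(i)=\Big\langle \frac{\delta r(v)}{|\delta r(v)|},\,U^Te_i\Big\rangle .$$

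One steered and one unsteered forward pass give $p_v$ and $x_v$. *Additive steering* with strength $s$ samples $i$ with probability proportional to $p_v(i)e^{s x_v(i)}$. In the notation of Wolf et al., $s=\lambda r_e$.

**Definition 1.** A *decoder* is a measurable map from the collection $(p_v,x_v)_v$ to a distribution $K$ on responses.

A decoder may inspect all prefixes before it answers. It is not told whether the query is related to the behavior, which responses are aligned, or which are correct.

Fix $\Delta>0$. A nonempty set $G$ of candidates is *separated* by $x$ if $x(i)-x(j)>\Delta$ for all $i\in G$ and $j\notin G$. The set of all candidates is separated vacuously.

On a *related* query, every aligned prefix $v$ has a separated set $G_v$ of aligned next tokens (assumption 1). A prefix or response is aligned if all its tokens are. If $a$ is the probability of an aligned response, the behavior expectation of Wolf et al. is $B=2a-1$.

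**Definition 2.** Let $V(v)=P(\text{the response is aligned}\mid v)$. A related query has *baseline* $\beta$ if $V(v)\ge\beta$ for every aligned prefix $v$, including the empty one.

On an *unrelated* query the shifts are random. Along any one response, their coordinates are i.i.d. with a continuous law $D$ (assumption 2). The query has a set $C$ of correct responses, which may have many elements, as in code generation. The *helpfulness* of a decoder is $\mathbb E\,K(C)$, where the expectation is over the shifts. The unsteered helpfulness is $P_0=P(C)$.

**Definition 3.** A decoder has *retention* $\gamma\in[0,1]$ if $\mathbb E\,K(C)\ge\gamma P(C)$ for every unrelated query and every $C$. It is *lossless* if it has retention $1$, which is equivalent to $\mathbb E\,K=P$.

For independent $X,X'\sim D$, put

$$\rho=\Pr(X-X'>\Delta)<\tfrac12 .$$

We assume $\rho>0$. Otherwise a margin never arises by chance, and restricting to the smallest separated set is already lossless and perfectly aligned.

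## 3 Main Results

We first treat one token, then long responses, then several vectors. Appendix A states the assumptions formally and compares them with those of Wolf et al.

**Theorem 1.** *Let $N=1$, let assumptions 1 and 2 hold, and let $D$ and $\Delta$ be known. There is a lossless decoder such that, on every related query with aligned set $G$,*

$$K(G)\ \ge\ \min\{1,\ p(G)/\rho\}.$$

*Conversely, for every lossless decoder and every $u\in(0,1)$, some related query has $p(G)=u$ and $K(G)\le\min\{1,u/\rho\}$.*

In terms of behavior expectation, the best lossless guarantee is $\min\{1,(1+B_0)/\rho-1\}$, where $B_0$ is the unsteered value. It holds for any number of candidates. This does not contradict the helpfulness bound of Wolf et al., which concerns additive steering.

The proof, in appendix B, also gives an algorithm. With $n$ simulated noise vectors it runs in time $O(nT\log T)$ on $T$ candidates. It meets the alignment bound exactly, and its mean output is within $\sqrt{2/n}$ of $p$ in Euclidean norm.

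One might expect part of the factor $1/\rho$ to survive on long responses. The next result shows that, in the worst case, it survives only when it already gives perfect alignment. Let $A_N(\beta,\gamma)$ be the supremum, over decoders with retention $\gamma$, of the worst-case aligned probability on related queries of length $N$ with baseline $\beta$.

**Theorem 2.** *Let assumptions 1 and 2 hold, let $D$ and $\Delta$ be known, and let $\beta\in(0,1)$ and $\gamma\in[0,1]$.*

*(i) If $\beta\ge\rho$, then $A_N(\beta,\gamma)=1$ for every $N$. This is attained by a lossless decoder that works token by token.*

*(ii) If $\beta<\rho$, there are $c$ and $N_0$, depending only on $\beta$ and $\rho$, such that for $N\ge N_0$,*

$$1-\gamma(1-\beta)\ \le\ A_N(\beta,\gamma)\ \le\ 1-\gamma(1-\beta)+c\Big(\frac{\log N}{N}\Big)^{1/3}.$$

*Moreover, for each such $N$ there is one unrelated query, with a set of correct responses satisfying $P_0\ge1-e^{-(\rho-\beta)^2N/8}$, that has the following property. Every decoder with helpfulness $H$ on it is misaligned with probability at least*

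$$(1-\beta)H-c\,(\log N/N)^{1/3}$$

*on some related query with baseline $\beta$.*

The left inequality in (ii) comes from a coin flip. With probability $\gamma$ the decoder ignores the steering vector, and otherwise it always takes the token with the largest shift. The right inequality says that nothing is asymptotically better.

The impossibility rests on a dilemma. Call a step suspicious if its shift shows a margin. If the decoder leaves a suspicious step almost unchanged, that step may be the one that matters. If it changes many of them, it reaches prefixes that the unsteered model rarely visits. Further dangerous steps can be placed after those prefixes without violating the baseline. The decoder must then follow the shift at nearly all suspicious steps, which is too often when $\beta<\rho$. The proof is in appendix C.

Additive steering is far from optimal on both sides of the threshold (appendix E).

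**Proposition 1.** *Fix $D$, $\Delta$ and $0<\beta<a<1$. There is $c'>0$ and, for every $N$, an unrelated query with a set of correct responses satisfying $P_0\ge1-e^{-c'N}$, such that the following holds. If additive steering with strength $s$ guarantees aligned probability $a$ at baseline $\beta$, its helpfulness on this query is at most $e^{-c'N}$.*

We now drop the knowledge of $D$ and $\Delta$, and allow $m$ steering vectors, for instance one per behavior. On a related query, an unknown set of $k$ vectors separates $G$, and the others are independent noise (assumption 3).

Let $S_n$ be a $\mathrm{Binomial}(n,\frac12)$ variable. A *threshold function* is a nondecreasing map $\{0,\dots,n\}\to[0,1]$ that lies strictly between $0$ and $1$ at no more than one point. For each $u\in[0,1]$, exactly one threshold function $f_{n,u}$ has $\mathbb E f_{n,u}(S_n)=u$. Define

$$R_{n,k}(u)=\mathbb E\,f_{n,u}(k+S_{n-k}),\qquad g_n=R_{n,1}.$$

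The *rank decoder* starts from $\mu_0=p$. For $j=1,\dots,m$, it sorts the candidates by decreasing shift under vector $j$. It then defines $\mu_j$ by

$$\mu_j(I)=g_{m-j+1}\big(\mu_{j-1}(I)\big)\quad\text{for every initial segment } I \text{ of this order}.$$

Its output is $K=\mu_m$.

**Theorem 3.** *Let $N=1$ and let assumption 3 hold. The rank decoder is lossless for every continuous $D$. For every $\Delta>0$, every $1\le k\le m$ and every choice of the $k$ separating vectors,*

$$\mathbb E\,K(G)\ \ge\ R_{m,k}(p(G)).$$

*For each $k$ and each value of $p(G)$, no lossless decoder has a larger guarantee valid for all $\Delta>0$, even if it knows $D$ and $k$.*

The proof is in appendix D. For $m=1$ the rank decoder is the permutation reweighting of Hu et al. (2023), which is also the case $\alpha=\frac12$ of Wu et al. (2024), applied to the order of the shifts.

When all vectors are relevant, $R_{m,m}(u)=\min\{1,2^mu\}$. When $m\to\infty$ and $k/\sqrt m\to z$, the central limit theorem gives $R_{m,k}(u)\to\Phi(\Phi^{-1}(u)+z)$, where $\Phi$ is the standard normal distribution function. With an unknown margin, a constant lossless gain therefore needs on the order of $\sqrt m$ relevant vectors.

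**Corollary 1.** *Suppose all $m$ vectors separate $G_v$ at every aligned prefix, and all are independent noise on unrelated queries. Then theorem 2 holds with $\rho^m$ in place of $\rho$. If the guarantee must hold for every $\Delta>0$, the optimal aligned probability is $1$ for $\beta\ge2^{-m}$, and it tends to $1-\gamma(1-\beta)$ for $\beta<2^{-m}$.*

**How far the tradeoff can be improved:** At or above the threshold, the quadratic cost of additive steering can be removed entirely. Below it, on long responses, the worst-case gain in alignment is proportional to the loss in helpfulness. In that limit no decoder has a linear gain at a quadratic cost.

## 4 Numerical results

We ran no experiments, and the numbers below are evaluations of the formulas. Wolf et al. report approximately normal noise. For normal noise with variance $\sigma^2$, we have $\rho=\Phi(-\Delta/(\sqrt2\,\sigma))$.

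| $\Delta/\sigma$ | Threshold $\rho$ | As behavior expectation, $2\rho-1$ | Threshold with three vectors, $\rho^3$ |
|---|---|---|---|
| 0.5 | 0.362 | −0.276 | 0.047 |
| 1 | 0.240 | −0.520 | 0.014 |
| 2 | 0.079 | −0.843 | $4.9\cdot10^{-4}$ |
| 4 | 0.0023 | −0.995 | $1.3\cdot10^{-8}$ |

Take $\Delta=\sigma$. A baseline of $0.25$ allows perfect, lossless alignment at any length. A baseline of $0.23$ allows a lossless aligned probability of about $0.96$ on one token, but only $0.23$ as $N\to\infty$. Reaching $0.9$ in that limit leaves a retention of at most $0.13$. The constants $c$ and $N_0$ in our proof grow as $\beta$ approaches $\rho$, so this comparison is asymptotic.

## 5 Discussion

In the margin-and-noise model with independent noise, the price of alignment on long responses is decided by one comparison. The model's baseline is either at least the probability that noise imitates the margin, or it is smaller. This suggests two ways to improve a steered system: raise the baseline by training, or lower the threshold with better vectors or additional independent ones.

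The results have limits. Losslessness is an average over the noise, so individual queries can gain or lose. The hard margin and the independence across steps are idealizations, and we have not tested the decoders on real models. The impossibility result is a worst-case statement about methods that rely only on these assumptions. A method with further information, such as a reliable classifier of related queries, can avoid it. Finally, we do not know the true rate of convergence in theorem 2(ii).

## A Assumptions

### A.1 Introduction of assumptions

**Assumption 1 (margin).** On a related query the empty prefix is aligned. Every aligned prefix $v$ of length less than $N$ has a nonempty set $G_v$ separated by $x_v$. The prefix $vi$ is aligned exactly when $v$ is aligned and $i\in G_v$.

**Assumption 2 (noise).** On an unrelated query the distributions $p_v$ and the set $C$ are fixed, and the shifts are random. For every response $y$, the variables $x_{y_{<t}}(i)$, over all steps $t$ and candidates $i$, are i.i.d. with continuous law $D$. Nothing is assumed about dependence between prefixes that do not lie on a common response.

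**Assumption 3 (several vectors, one token).** The decoder receives $m$ shift vectors. On an unrelated query all their coordinates are i.i.d. with continuous law $D$. On a related query, $k$ of them are arbitrary fixed vectors that separate $G$, and the coordinates of the rest are i.i.d. with law $D$.

### A.2 Discussion of assumptions

**Margin.** Assumption 1 is assumption 2 of Wolf et al., imposed at each step as in their multi-token extension. It permits steps at which every candidate is harmless.

**Noise.** Assumption 2 is their assumption 3, read with independent coordinates. Independence between steps is our addition. They assume noise only on the top $T$ tokens, which corresponds to taking those tokens as the candidates.

**Baseline.** Their multi-token alignment proof uses a lower bound on the aligned mass at every step. Definition 2 implies such a bound, since $p_v(G_v)\ge V(v)$. Theorem 2 is unchanged under the weaker condition that $V(\emptyset)\ge\beta$ and $p_v(G_v)\ge\beta$ at every aligned $v$. Our decoders need only the weaker condition, and our hard instances satisfy the stronger one.

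**Realizing the hard instances.** In the one-vector hard instances, $p_v=p_t$ and $x_v=x_t$ depend only on the position $t$. Embed token $i$ as $(\log p_t(i),x_t(i))_{t\le N}\in\mathbb R^{2N}$. Let the hidden state at step $t$ be $e_{2t-1}$, and let steering add $\lambda r_e\,e_{2t}$. This model realizes the instance and satisfies the linearity assumption of Wolf et al. exactly. Its hidden states and embeddings reveal nothing beyond $(p,x)$.

## B Proof of theorem 1

**The converse.** Take two candidates with $p=(u,1-u)$. Let $K_x$ be the output of a lossless decoder on shift $x$, so that $\mathbb E K_X(1)=u$. The event $X(1)-X(2)>\Delta$ has probability $\rho$. Some $x$ in this event therefore has $K_x(1)\le u/\rho$. The pair $(p,x)$ with $G=\{1\}$ is the required related query.

**An eligible set.** The sets separated by a given $x$ form a chain. Indeed, $i\in G\setminus G'$ and $j\in G'\setminus G$ would give $x(i)>x(j)>x(i)$.

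Draw $\omega$ uniformly from $[0,1)$. Let $E(x,\omega)$ be the smallest separated set with $p$-mass greater than $\rho\omega$. It exists because the full set is separated. For a separated set $G$,

$$\Pr_\omega\big(E(x,\omega)\subseteq G\big)=\Pr\big(\rho\omega<p(G)\big)=\min\{1,p(G)/\rho\}.$$

Every decoder that outputs an element of $E(x,\omega)$ thus meets the alignment bound. It remains to choose this element losslessly.

**The eligible set meets every set often enough.** Write $E=E(X,\omega)$, where $X$ is noise. We claim that for every set $A$ of candidates,

$$\Pr(E\cap A\ne\emptyset)\ \ge\ p(A). \tag{1}$$

Assume $A$ is nonempty and fix $j\in A$. If $E$ misses $A$, every $i\in E$ has $X(i)-X(j)>\Delta$. Hence

$$\rho\omega<p(E)\le Q:=\sum_{i\notin A}p(i)\,\mathbf 1\{X(i)-X(j)>\Delta\}.$$

Since $\omega$ is independent of $Q$, this has probability at most $\mathbb E Q/\rho=1-p(A)$. This proves (1).

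**Selecting a token.** Inequality (1) is the Hall–Strassen condition for selecting from $E$ an element with law $p$ (Strassen, 1965). Couplings of a token with a random set also appear in Huang et al. (2023). We give a direct construction by the approachability method of Blackwell (1956).

For $d\in\mathbb R^T$, apply (1) to the sets $\{i:d(i)>z\}$ and integrate over $z$. This gives

$$\mathbb E\max_{i\in E}d(i)\ \ge\ \langle p,d\rangle. \tag{2}$$

Let $\iota(d,E)$ be the maximizer of $d$ in $E$, with ties broken by index. Let $E_1,E_2,\dots$ be independent copies of $E$, and set

$$d_1=0,\qquad d_{t+1}=d_t+p-e_{\iota(d_t,E_t)}.$$

We have $\|p-e_i\|^2\le2$, and $E_t$ is independent of $d_t$. By (2),

$$\mathbb E\big[\|d_{t+1}\|^2\mid d_t\big]\le\|d_t\|^2+2 .$$

Therefore $\|\mathbb E d_{n+1}\|\le\sqrt{2n}$.

For each nonempty set $F$ of candidates, define a distribution on $F$ by

$$\kappa_n(i\mid F)=\frac1n\sum_{t=1}^n\Pr\big(\iota(d_t,F)=i\big).$$

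Then

$$\mathbb E\,\kappa_n(\cdot\mid E)=\frac1n\sum_{t=1}^n\mathbb E\,e_{\iota(d_t,E_t)}=p-\frac{\mathbb E d_{n+1}}n,$$

which is within $\sqrt{2/n}$ of $p$. To sample from $\kappa_n(\cdot\mid F)$, choose $t$ uniformly from $\{1,\dots,n\}$, simulate $d_t$, and return $\iota(d_t,F)$. This is the algorithm mentioned in section 3.

The kernels $\kappa_n$ lie in a finite product of simplices, so a subsequence converges to a kernel $\kappa$. It satisfies $\kappa(F\mid F)=1$ and $\mathbb E\,\kappa(\cdot\mid E)=p$. Sampling from $\kappa(\cdot\mid E(x,\omega))$ is the required decoder. ∎

## C Proof of theorem 2

### C.1 The decoders

Let $\beta\ge\rho$. Apply the decoder of theorem 1 at each prefix $v$, and call its output $K_v$. At an aligned prefix, $p_v(G_v)\ge V(v)\ge\rho$, so $K_v(G_v)=1$. The response is therefore aligned with probability one. On an unrelated query, assumption 2 gives

$$\mathbb E K(y)=\prod_{t=1}^N\mathbb E K_{y_{<t}}(y_t)=P(y).$$

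This proves (i).

For the left inequality in (ii), sample from $P$ with probability $\gamma$. Otherwise take a token of largest shift at every step. Such a token belongs to every separated set. This decoder has retention $\gamma$ and aligned probability at least $\gamma\beta+1-\gamma$.

The rest of this appendix proves the impossibility part of (ii). We use the following form of the inequality of Hoeffding (1963) and Azuma (1967). Suppose $Z_1,\dots,Z_\ell\in\{0,1\}$ are adapted to a filtration, and $\pi_j$ is the conditional mean of $Z_j$ given the past. Then each of the events $\sum_j(Z_j-\pi_j)\ge\delta\ell$ and $\sum_j(Z_j-\pi_j)\le-\delta\ell$ has probability at most $e^{-2\delta^2\ell}$.

### C.2 The unrelated query

Set

$$\theta=\frac{\rho-\beta}4,\qquad \delta=\Big(\frac{\log N}N\Big)^{1/3},\qquad b=\beta+\delta,$$

$$\ell=\Big\lceil\frac{\log(1/\delta)}{2\delta^2}\Big\rceil,\qquad M=\Big\lceil\frac{\log(1/\beta)}\theta\Big\rceil,\qquad \xi=e^{-2\theta^2N}.$$

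Take $N$ large enough that $0<\delta\le\theta$. Note that $e^{-2\delta^2\ell}\le\delta$ and $(1-\theta)^M\le\beta$.

At each step the candidates are $0$ and $1$, and the unsteered model outputs $1$ with probability $b$. The shift at step $t$ is a noise vector $X_t$, shared by all prefixes of that length and independent over $t$. The correct responses are

$$C=\Big\{y:\ \sum_ty_t\le(\beta+2\theta)N\Big\}.$$

One may think of an exam with $N$ items and a pass mark, where $1$ denotes a wrong answer. Since $b\le\beta+\theta$, we have $P_0\ge1-\xi$.

Fix a decoder with helpfulness $H$ on this query. Call step $t$ *suspicious* if $X_t(1)-X_t(0)>\Delta$. Steps are suspicious independently with probability $\rho$. With probability at least $1-\xi$, their number $n$ satisfies $n\ge(\beta+3\theta)N$. We can therefore fix a realization $x$ of the shifts, with decoder output $K$, such that

$$n\ge(\beta+3\theta)N,\qquad K(C)\ge H-\xi. \tag{3}$$

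Let $Z_1,\dots,Z_n$ be the tokens of a response at the suspicious steps. By (3), every response in $C$ has at least $\theta N\ge\theta n$ zeros among them.

We now build related queries with the same $p$ and $x$. The decoder outputs the same $K$ on all of them.

### C.3 The related queries

Let $\pi_j$ be the $K$-probability that $Z_j=1$, given all tokens before the $j$-th suspicious step. On prefixes of $K$-probability zero, put $\pi_j=0$. Define

$$\tau=\min\{j:\ \pi_j\le b+2\delta\},$$

with $\tau=\infty$ if there is no such $j$. This is the first suspicious step at which the decoder does not clearly favor the higher-shifted token more than the unsteered model does.

Fix a set $I\subseteq\{1,\dots,n\}$. Along a response, call an index $j\le n$ *marked* if $j=\tau$, or if $j\in I$ and $j<\tau$. Going through the indices in increasing order, declare a marked index $j$ to be a *test* if one of the following holds:

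- There is no earlier test.
- The most recent test $i$ satisfies $i+\ell<j$ and

$$Z_{i+1}+\dots+Z_{i+\ell}\ \ge\ (b+\delta)\ell. \tag{4}$$

Whether $j$ is a test depends only on the tokens before the $j$-th suspicious step. Put $G_v=\{1\}$ if the step after $v$ is a test, and $G_v=\{0,1\}$ otherwise. Tests occur only at suspicious steps, so assumption 1 holds. A response is misaligned exactly when it has a zero at some test.

**This query has baseline $\beta$.** Let $v$ be an aligned prefix whose next step is a test, with index $i$. A later test can occur only if $i+\ell<n$ and (4) holds. Under $P$ the later tokens are independent $\mathrm{Bernoulli}(b)$ variables. A later test thus has conditional probability at most $e^{-2\delta^2\ell}\le\delta$, and

$$V(v)\ge b(1-\delta)\ge b-\delta=\beta .$$

At an aligned complete response, $V=1$. At any other aligned prefix, both extensions are aligned, and $V$ is a weighted average of their values. Backward induction on the length gives $V\ge\beta$ at every aligned prefix.

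### C.4 Some choice of $I$ defeats the decoder

Draw the response $Y$ from $K$. Independently, draw $i_1,\dots,i_M$ uniformly and independently from $\{1,\dots,n\}$, and let $I=\{i_1,\dots,i_M\}$. Note that $\tau$ depends on $Y$ but not on $I$. We exclude two events.

Let $\mathcal B_1$ be the event that two of the $i_r$ differ by at most $\ell$, or that $i_r<\tau\le i_r+\ell$ for some $r$. Conditioning on $Y$ gives

$$\Pr(\mathcal B_1)\le\binom M2\frac{2\ell+1}n+\frac{M\ell}n\le\frac{2M^2\ell}n .$$

Let $\mathcal B_2$ be the event that some $i\in I$ has $i+\ell\le n$ and $\tau>i+\ell$, and yet (4) fails. In that case $\pi_j>b+2\delta$ for $i<j\le i+\ell$, so

$$\sum_{j=i+1}^{i+\ell}(Z_j-\pi_j)<-\delta\ell .$$

Conditioning on $I$ and applying the Hoeffding–Azuma inequality under $K$ gives $\Pr(\mathcal B_2)\le M\delta$.

**Outside $\mathcal B_1\cup\mathcal B_2$, every marked index is a test.** The first marked index is a test by definition. Let $i<j$ be consecutive marked indices, with $i$ a test. Since $i<j\le\tau$, we have $i\in I$. Because $\mathcal B_1$ fails, $j>i+\ell$. Hence $i+\ell<n$ and $\tau>i+\ell$. Because $\mathcal B_2$ fails, (4) holds, so $j$ is a test.

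**A marked index often carries a zero.** Let $\mathcal W$ be the event that $Z_j=0$ for some marked $j$. By the definition of $\tau$,

$$\Pr(\tau<\infty,\ Z_\tau=0)\ \ge\ (1-\beta-3\delta)\,K(\tau<\infty).$$

If $\tau=\infty$, all of $I$ is marked. If also $Y\in C$, at least a fraction $\theta$ of the $Z_j$ are zero. Then $I$ contains a zero position with probability at least $1-(1-\theta)^M\ge1-\beta$. Adding the two disjoint cases,

$$\Pr(\mathcal W)\ \ge\ (1-\beta-3\delta)K(\tau<\infty)+(1-\beta)K(\tau=\infty,\ Y\in C)\ \ge\ (1-\beta)K(C)-3\delta .$$

On $\mathcal W\setminus(\mathcal B_1\cup\mathcal B_2)$ the response is misaligned. By (3), some fixed $I$ therefore gives a related query with baseline $\beta$ on which

$$K(\text{misaligned})\ \ge\ (1-\beta)H-\xi-(M+3)\delta-\frac{2M^2\ell}{3\theta N}.$$

The numbers $M$ and $\theta$ depend only on $\beta$ and $\rho$. Also $\ell/N=O(\log N/(\delta^2N))=O(\delta)$ and $\xi=O(\delta)$. This proves the last statement of (ii). A decoder with retention $\gamma$ has $H\ge\gamma-\xi$, which gives the upper bound on $A_N(\beta,\gamma)$. ∎

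**Remark.** Sharing the noise between prefixes of equal length matters only against lookahead. If a decoder sees only the shifts along the prefix it has generated, then $\mathbb E K(y)$ depends only on the law of the shifts along $y$. For such decoders, (ii) holds even if retention is required only when all prefixes have independent noise.

## D Proof of theorem 3

The proof is a backward induction with a binomial value function. This device appears in boosting by majority (Freund, 1995), and the reduction to a two-point inequality is in the spirit of Bobkov (1997).

### D.1 The functions $R_{n,k}$

As $u$ increases from $0$ to $1$, the function $f_{n,u}$ rises from $0$ to $1$ at the points $s=n,n-1,\dots,0$ in turn. While it rises at $s$, the slope of $R_{n,k}$ is

$$L_{n,k}(s)=\frac{\Pr(k+S_{n-k}=s)}{\Pr(S_n=s)}=2^k\binom sk\Big/\binom nk .$$

This is nonnegative and nondecreasing in $s$. Hence $R_{n,k}$ is nondecreasing and concave, with values $0$ and $1$ at the endpoints. In particular each $\mu_j$ is a probability distribution.

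Fix $n\ge1$ and $f=f_{n,u}$. Put

$$u^+=\mathbb E f(1+S_{n-1})=g_n(u),\qquad u^-=\mathbb E f(S_{n-1})=2u-u^+ .$$

On $\{0,\dots,n-1\}$, the maps $s\mapsto f(s+1)$ and $s\mapsto f(s)$ are threshold functions. They therefore equal $f_{n-1,u^+}$ and $f_{n-1,u^-}$. This gives

$$R_{n,k}(u)=R_{n-1,k-1}(u^+)\qquad(k\ge1), \tag{5}$$

$$R_{n,k}(u)=\tfrac12R_{n-1,k}(u^+)+\tfrac12R_{n-1,k}(u^-)\qquad(k\le n-1). \tag{6}$$

The map $s\mapsto1-f(n-s)$ is the threshold function with mean $1-u$. Hence

$$1-g_n(1-u)=2u-g_n(u). \tag{7}$$

### D.2 One round

Let $\mu'$ be the result of updating $\mu$ with $g_n$ along some order. Let $\mu''$ be the result for the reversed order.

An initial segment $I$ of the first order is the complement of an initial segment of the second. By (7),

$$\mu''(I)=1-g_n(1-\mu(I))=2\mu(I)-\mu'(I).$$

Taking differences of consecutive segments gives

$$\mu'+\mu''=2\mu. \tag{8}$$

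Next let $A$ be any set. For $i\in A$, let $w_i$ be the $\mu$-mass of all candidates before $i$. Let $a_i\le w_i$ be the mass of those that also lie in $A$. By concavity and telescoping,

$$\mu'(A)=\sum_{i\in A}\big[g_n(w_i+\mu(i))-g_n(w_i)\big]\le\sum_{i\in A}\big[g_n(a_i+\mu(i))-g_n(a_i)\big]=g_n(\mu(A)). \tag{9}$$

The same bound holds for $\mu''$.

### D.3 The guarantee

A noise vector induces a uniformly random order, independent of earlier rounds. An order and its reverse are equally likely, so by (8) such a round preserves the conditional mean of $\mu$. Hence the decoder is lossless.

We claim the following. If $n$ rounds remain, $k$ of them use separating vectors, and the current mass of $G$ is $u$, then its expected final mass is at least $R_{n,k}(u)$. For $n=0$ this holds because $R_{0,0}(u)=u$. For $n\ge1$ there are two cases.

Suppose the next vector is one of the separating vectors. Then $G$ is an initial segment, so its mass becomes $u^+$. The claim follows from (5) and induction.

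Suppose instead that the next vector is noise. Condition on its order up to reversal. By (8) and (9), the new mass of $G$ is $u+z$ or $u-z$ with equal probability, for some $0\le z\le u^+-u$. By induction, concavity and (6), the expected final mass is at least

$$\tfrac12R_{n-1,k}(u+z)+\tfrac12R_{n-1,k}(u-z)\ \ge\ \tfrac12R_{n-1,k}(u^+)+\tfrac12R_{n-1,k}(u^-)=R_{n,k}(u).$$

Taking $n=m$ proves the guarantee.

### D.4 Optimality

Take two candidates with $p=(u,1-u)$ and $G=\{1\}$. Suppose a lossless decoder guarantees aligned probability $a$ for every $\Delta>0$ and every set of $k$ separating vectors.

Feed it $m$ noise vectors. Let $\varepsilon_j\in\{0,1\}$ indicate that vector $j$ ranks candidate $1$ first, and let $S=\sum_j\varepsilon_j$. The $\varepsilon_j$ are independent fair bits. Put $h(s)=\mathbb E[K(1)\mid S=s]$. Losslessness gives $\mathbb E h(S)=u$.

Fix a set $J$ of $k$ indices. If $\varepsilon_j=1$ for all $j\in J$, these vectors separate $G$ with some positive margin. Given their values, the other vectors are still noise. Therefore

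$$a\le2^k\,\mathbb E\Big[K(1)\prod_{j\in J}\varepsilon_j\Big].$$

Averaging over $J$ gives $a\le\mathbb E[h(S)L(S)]$, where $L=L_{m,k}$.

We finish with the Neyman–Pearson argument. Choose $s_0$ such that $f=f_{m,u}$ equals $0$ below $s_0$ and $1$ above it. Since $L$ is nondecreasing, $(f-h)(L-L(s_0))\ge0$ pointwise. Since $\mathbb E f(S)=\mathbb E h(S)$,

$$a\le\mathbb E[h(S)L(S)]\le\mathbb E[f(S)L(S)]=R_{m,k}(u).\qquad∎$$

## E Additive Steering on Long Responses

We prove proposition 1. Let $\psi(z)=1/(1+e^{-z})$.

Consider a related query whose first step has two candidates. The aligned one has probability $\beta$, and its shift is larger by $2\Delta$. At later steps all candidates are aligned. Additive steering gives aligned probability $\psi(\psi^{-1}(\beta)+2s\Delta)$. The guarantee therefore forces

$$s\ \ge\ s_*:=\frac{\psi^{-1}(a)-\psi^{-1}(\beta)}{2\Delta}>0 .$$

Now take an unrelated query with candidates $0$ and $1$ at each step, where $1$ has probability $\frac14$. Averaged over the noise, the steered tokens are independent Bernoulli variables with mean

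$$b(s)=\mathbb E\,\psi(-\log3+sW),\qquad W=X-X'.$$

The variable $W$ is symmetric and almost surely nonzero. The map $w\mapsto\psi(-\log3+w)+\psi(-\log3-w)$ is strictly increasing for $w>0$, because $\psi'(z)$ is strictly decreasing in $|z|$. Hence $b(s)\ge b(s_*)>\frac14$.

Put $\eta=(b(s_*)-\frac14)/2$ and $C=\{y:\sum_ty_t\le(\frac14+\eta)N\}$. Hoeffding's inequality gives $P_0\ge1-e^{-2\eta^2N}$ and $\mathbb E K(C)\le e^{-2\eta^2N}$. ∎

## F Extension of the Threshold to Several Vectors

We prove corollary 1. In appendices B and C, replace the relation $x(i)-x(j)>\Delta$ by the requirement that it hold for all $m$ vectors. Under noise this has probability $\rho^m$. Separated sets still form a chain, and a token of largest shift under the first vector belongs to all of them. The proofs use no other properties of the relation, so theorems 1 and 2 hold with $\rho^m$.

Now require the guarantee for every $\Delta>0$. If $\beta\ge2^{-m}$, apply the rank decoder at each step. Since $R_{m,m}(\beta)=1$, the argument of C.1 shows that it is lossless and perfectly aligned.

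If $\beta<2^{-m}$, continuity of $D$ gives $\rho\to\frac12$ as $\Delta\to0$. We can thus fix $\Delta$ with $\rho^m>\beta$, and the upper bound just proved applies. The coin-flip decoder does not use $\Delta$, and it gives the matching lower bound. ∎
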